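# Butterflies in the Gradient Glass: Doubly Exponential Divergence in the Training of Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Duersch et al. argued that the gradient of a ReLU network varies like the square root of the distance moved in parameter space. They called the resulting landscape a gradient glass. We determine what this roughness does to training.

For wide networks with at least two hidden layers, in the feature-learning parametrization, we prove that a step of size $\eta$ turns an uncertainty $\sigma$ into an uncertainty of at least $c\eta\sqrt\sigma$. An initial error $\varepsilon$, which may be nearly as small as the reciprocal of the width, reaches order $\eta^2$ within about $\log_2\log(1/\varepsilon)$ steps. This holds for full-batch gradient descent on any fixed set of non-parallel unit inputs, and for one-pass SGD. It holds at step sizes for which the Hessian predicts growth by at most a factor of two. No forecast from approximate initial weights avoids the error, and changing one weight can trigger it.

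For SGD the exponent is exact: $t$ steps turn $\varepsilon$ into $\varepsilon^{2^{-t}+o(1)}$. The cascade disappears if the activation is smooth or if there is only one hidden layer.

## 1 Introduction

We study how quickly two training runs of a deep ReLU network separate when they start from almost the same weights. The answer limits what any local model of the loss can say about the outcome of training.

Our starting point is a measurement by Duersch, Catanach, Safonov and Wendt (2024). They moved the parameters of a ResNet by a distance $r$ and found that squared gradient changes scale as $r^p$ with $p<2$, whereas a Hessian gives $p=2$. They attributed this to the many ReLU gates that switch along the way. Under uniformity and independence assumptions, these gates contribute a term with $p=1$.

Suppose the same law applied to the displacement between two runs. Their distance would follow

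$$
r_0=\varepsilon,\qquad r_{t+1}=\eta\sqrt{r_t},\qquad\text{that is,}\qquad r_t=\eta^2\left(\varepsilon/\eta^2\right)^{2^{-t}}. \tag{1}
$$

Ordinary chaos destroys a fixed number of digits per step. Under (1), each step destroys half of the digits below the scale $\eta^2$.

This calculation is only a heuristic. The displacement is produced by the same weights and gates that it later meets. Training might move pre-activations away from zero, and switches might cancel. Indeed, we will see that (1) is false for one hidden layer. *Does the gradient glass govern the training of deep networks, or does it average out?*

**Contributions.** We prove that (1) is a lower bound, up to a constant, at every depth of two or more hidden layers. Our derivations include:

1. a square-root law for any step size, under conditions that can be observed on a single run,
2. a proof of these conditions for full-batch gradient descent,
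3. a proof of them for one-pass SGD,
4. a limit on every forecast of the trained weights, which is our main result,
5. divergence caused by one weight or one training input, and
6. a matching upper bound, with separations from smooth and from shallow networks.

Section 2 reviews related work and Section 3 states the results. Section 4 draws consequences for curvature-based methods, and Section 5 summarizes. Appendix A contains the proofs.

## 2 Related Work

Duersch et al. (2024) bound gradient variations from above. They assume that pre-activations near zero are uniformly distributed and that the gradient jumps are independent. We prove a version of the first assumption along the training path, dispense with the second, and obtain lower bounds that can be iterated.

**Observed Irreproducibility.** Summers and Dinneen (2021) found that a one-bit change of the initial weights produces about as much variability as a new random seed. Kwok et al. (2025) found that perturbing one weight early in training makes runs diverge, and that the growth is not exponential. Shamir, Lin and Coviello (2020) reported that smooth activations improve reproducibility. These studies are empirical.

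**Stability Theory.** For smooth losses, a gradient step expands distances by at most $1+O(\eta)$ (Hardt, Recht and Singer, 2016). Bassily et al. (2020) and Ahn et al. (2022) construct nonsmooth convex losses on which small perturbations have much larger effects. Li, Zhou and Yan (2026) compute the response of ReLU training to perturbations of order $\eta$ when there are finitely many well-separated gate crossings, and show that automatic differentiation can mispredict it. We treat standard randomly initialized networks, in which many gates switch at every step. We know of no earlier proof of doubly exponential divergence in their training.

**Square Roots in the Literature.** A layer of random threshold units turns a small distance into its square root. This is visible in the arc-cosine kernel of order zero (Cho and Saul, 2009). It also gives the infinite Lyapunov exponent in the mean-field theory of recurrent binary networks (van Vreeswijk and Sompolinsky, 1998). We find this mechanism inside backpropagation. The idea that added precision can buy very little forecast time is due to Lorenz (1969).

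Our proofs use the Gaussian conditioning method of Bolthausen (2014) and Bayati and Montanari (2011), and moment bounds from Yang (2020) and Yang and Hu (2021). One step uses the standard count of switched gates from Allen-Zhu, Li and Song (2019).

## 3 Derivations

The network has $L\ge2$ hidden layers of width $N$ and input dimension $d\le N$. Its parameters are $\theta=(W^1,\dots,W^L,a)$. For a unit input $z^0=x$, the forward and backward passes are

$$
h^l=W^lz^{l-1},\qquad z^l=(h^l)_+,\qquad f=a\cdot z^L,
$$

$$
b^L=a,\qquad \delta^l=\mathbf 1[h^l>0]*b^l,\qquad b^{l-1}=(W^l)^\top\delta^l .
$$

Here $*$ is the elementwise product, $\nabla_{W^l}f=\delta^l(z^{l-1})^\top$ and $\nabla_af=z^L$. We write $|\cdot|$ for the Euclidean norm and $\|\theta\|$ for the largest operator norm of a layer.

All entries of $\theta_0$ are independent $\mathcal N(0,1/N)$ variables, and $A^l=W^l_0$. Step $t$ uses prescribed unit inputs $x_{t,1},\dots,x_{t,m}$ and losses $\ell_{t,k}$:

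$$
\theta_{t+1}=\theta_t-\eta\sum_{k=1}^m\chi_{t,k}\nabla f(\theta_t;x_{t,k})-\lambda(\theta_t-\theta_0),
\qquad \chi_{t,k}=\ell_{t,k}'\big(f(\theta_t;x_{t,k})\big). \tag{2}
$$

We take $0<\eta\le1$ and $0\le\lambda\le1$. Plain training has $\lambda=0$. By homogeneity of the ReLU, this is the maximal-update parametrization of Yang and Hu (2021). We call the first example of each batch *marked* and omit its index, so that $x_t=x_{t,1}$ and $z^l_t=z^l_{t,1}$.

**Glassy Steps.** Let $S_t$ be a set of top-layer units, chosen by a fixed rule from $W_0^1$, $a_0$ and the vectors computed before the top layer of step $t$. For $K\ge1$, step $t$ is *$K$-glassy at resolution $u_0$* if four conditions hold.

- **(G1)** We have $\sqrt N|a_{t,i}|\ge1/K$ on $S_t$, and for all $u\ge u_0$,
$$
K^{-1}\min(u,1)\,N\;\le\;\#\{i\in S_t:\sqrt N|h^L_{t,i}|\le u\}\;\le\;KuN. \tag{3}
$$
- **(G2)** Every layer has at least $N/K$ units active on the marked example.
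- **(G3)** The common patterns span $\mathbb R^m$. A pattern $p\in\{0,1\}^m$ is *common* if at least $N/K$ first-layer units have gates $p$ on batch $t$ and are active on the marked example at step $t+1$.
- **(G4)** $|\chi_t\,(x_t\cdot x_{t+1})|\ge1/K$.

Condition (G1) is a two-sided form of the uniformity assumption of Duersch et al. The others exclude dead layers, a degenerate batch and a vanishing residual.

**Observers.** An *observer* knows $W^1_0$, $a_0$ and possibly other variables, which are jointly independent of $A^2,\dots,A^L$. It adaptively multiplies at most $q$ vectors by these matrices or their transposes. A second training run with the same hidden matrices is an observer. Define

$$
\sigma_t=\operatorname{dist}(z^1_t,U_t),
$$

where $U_t$ is spanned by the vectors that the observer multiplies by $A^2$ and by the run's own earlier features $z^1_{s,k}$, $s<t$. If the observer is a second run, then $\sigma_t\le|z^1_t-z'^1_t|$. Unlike the distance itself, $\sigma_t$ measures fresh randomness, which earlier terms cannot cancel.

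**Theorem 1 (Square-Root Law).** *There are $c,C>0$, depending only on $L,m,K$, with the following property. For any observer, any $T\ge1$ and any $u_0$, with probability at least $1-N^{-9}$,*

$$
\sigma_{t+1}\ge c\,\eta\sqrt{\min(\sigma_t,1)}
$$

*for every $t<T$ such that step $t$ is $K$-glassy at resolution $u_0$ and*

$$
\min(\sigma_t,1)\ge C\left(u_0+\frac{q+T+\log N}{N}\right). \tag{4}
$$

We verify the hypotheses in two settings, over a horizon $T\ge1$.

- **(GD)** Every step uses the same inputs $x^{(1)},\dots,x^{(m)}$, with $x^{(j)}\ne\pm x^{(k)}$ for $j\neq k$, and the same losses. Each $\ell_k'$ is Lipschitz, and $\ell_1'(0)\ne0$. Also $\lambda=0$ and $\eta T\log^3(2T)\le c_0$.
- **(SGD)** Here $m=1$, and the loss is logistic with arbitrary labels. Each input is at distance at least $\kappa>0$ from the span of its predecessors, and $|x_t\cdot x_{t+1}|\ge\kappa$. Also $\eta\le c_0\max(1/T,\lambda)$.

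From now on $L$, $\kappa$ and the data and losses in (GD) are fixed. Constants may depend on them, and $c_0$ is a sufficiently small constant. All other quantities may vary with $N$. *With high probability* means with probability tending to one as $N\to\infty$.

**Theorem 2 (Glass under Gradient Descent).** *Assume (GD) and $T\le N$. There is a constant $K$ such that, with high probability, every step $t<T$ is $K$-glassy at resolution $K(\log N)/N$.*

The difficulty is that trained pre-activations depend on the whole history of the gates. We use the units that have never been active. Their weights have had no effect on training, so their conditional law is known exactly. At each step, enough of them are about to switch on.

**Theorem 3 (Glass under SGD).** *Assume (SGD) and $T\le N/\log^2N$. There is a constant $K$ such that, with high probability, every step $t<T$ is $K$-glassy at resolution $KT(\log N)/N$.*

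Together these theorems give the main result. Let $r_t$ be defined by (1), and let $\Gamma$ be an independent copy of $\theta_0$.

**Theorem 4 (Predictability Horizon).** *Assume (GD) or (SGD), and let*

$$
T(\log N)^2/N\le\varepsilon\le\eta^2. \tag{5}
$$

*Let $\hat z_0,\dots,\hat z_T$ be any measurable functions of $\theta_0+\varepsilon\Gamma$ and of the exact values of $W^2_0,\dots,W^L_0,a_0$. With high probability,*

$$
|z^1_t-\hat z_t|\;\ge\;c\,r_t=c\,\eta^2\left(\varepsilon/\eta^2\right)^{2^{-t}}\qquad\text{for all }t\le T.
$$

*Hence every forecast $\hat\theta_t$ made from this information satisfies $\|\theta_t-\hat\theta_t\|\ge cr_t$. This includes the run started at $\theta_0+\varepsilon\Gamma$.*

Once $t\ge\log_2\log(1/\varepsilon)$, we have $r_t\ge\eta^2/e$. Take $T=\lceil\log_2\log N\rceil$ and $\varepsilon=(\log N)^3/N$. At the largest permitted step size, plain gradient descent turns this error into at least $(\log\log N)^{-2-o(1)}$. SGD with a fixed $\lambda>0$ turns it into a positive constant.

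The perturbation need not be spread over many weights.

**Theorem 5 (One Weight or One Input).** *Assume (GD) or (SGD), and (5). Obtain a second run in either of two ways.*

*(a) Add $\zeta=o(N^{-1/2})$ to entry $(i,j)$ of $W^1_0$, where $|\zeta\,(x_0)_j|=\varepsilon$.*

*(b) Keep $\theta_0$, and train on inputs whose span is at distance $\varepsilon$ from $x_0$.*

*With high probability the following holds, provided in case (a) that unit $i$ is initially active on $x_0$. We have $|z^1_t-z'^1_t|\ge cr_t$ for all $t\le T$, and the runs disagree on at least $cr_tN$ top-layer gates at each step $t<T$.*

The proviso in (a) has probability $1/2$. Case (b) arises when $x_0$ is at a constant distance from the span of the other inputs and is tilted by an angle of order $\varepsilon$ into an unused direction.

Finally, the exponent $2^{-t}$ is exact, and it requires both depth and the kink. In the smooth network below, $z^l=\phi(\sqrt Nh^l)/\sqrt N$ with $\phi'$ bounded and Lipschitz.

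**Theorem 6 (Exact Exponent).** *Assume (SGD) with $\lambda=0$ and with $T$, $d$, $\eta$ and the data fixed. Let $\theta_0'=\theta_0+\varepsilon\Gamma$, where $\varepsilon=N^{-\alpha}$ and $0<\alpha<1$. For $t\le T$, with high probability, $\Delta_t=\|\theta_t-\theta'_t\|$ satisfies*

$$
\begin{aligned}
\Delta_t&=\varepsilon^{\,2^{-t}+o(1)}&&\text{for ReLU and }L\ge2,\\
\Delta_t&\le\varepsilon^{\,1/2+o(1)}&&\text{for ReLU and }L=1,\\
\Delta_t&\le\varepsilon^{\,1+o(1)}&&\text{for smooth }\phi\text{ and any }L.
\end{aligned}
$$

## 4 Consequences for Methods

**Hessian Models.** With the gates frozen, the gradient is $C$-Lipschitz on bounded sets. Two nearby runs with identical gates therefore satisfy

$$
\Delta_{t+1}\le(1-\lambda+C\eta)\Delta_t+\lambda\Delta_0 .
$$

In both settings this gives $\Delta_t\le2\Delta_0$ for all $t\le T$. Automatic differentiation through training sees only this bound. By Theorem 4, the actual amplification can be $N^{1-o(1)}$ after $\lceil\log_2\log N\rceil$ steps.

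**Higher-Order Models.** Polynomial models of training fail up to very high degree. Let $\psi$ be a vector-valued polynomial with $\mathbb E|\psi(\theta_0)|^2=O(1)$, and put $\tilde\theta=(\theta_0+\varepsilon\Gamma)/\sqrt{1+\varepsilon^2}$. The Hermite expansion gives

$$
\mathbb E|\psi(\theta_0)-\psi(\tilde\theta)|^2\le\varepsilon^2\deg(\psi)\,\mathbb E|\psi(\theta_0)|^2 .
$$

Theorem 4 applies to $\psi(\tilde\theta)$. So if $\deg\psi=o(r_t^2/\varepsilon^2)$, then $|z_t^1-\psi(\theta_0)|\ge cr_t/2$ with high probability. Take $t=T=\lceil\log_2\log N\rceil$, $\eta=T^{-2}$ and the smallest $\varepsilon$ in (5). This excludes every degree up to $N^2/\log^5N$, which is nearly the number of parameters.

**Precision.** Within the range (5), doubling the number of known digits of the initial weights adds one step to the horizon $\log_2\log(1/\varepsilon)$. A better estimate of curvature cannot help, because Theorem 4 allows unlimited computation.

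## 5 Summary

The gradient glass does not average out in wide deep networks. An uncertainty $\sigma$ leaves a fraction of order $\sigma$ of the top-layer gates undetermined. This makes the backward signal uncertain by $\sqrt\sigma$. A hidden matrix spreads that uncertainty over all units, and the next step repeats the process.

Our results concern weights, features and gates in fully connected networks. They do not imply a gap in test loss. The unconditional theorems require the step-size bounds in (GD) and (SGD), and the matching upper bound is proved only for SGD over a fixed horizon. We have not determined how far the distance grows beyond order $\eta^2$.

## Appendix A: Proofs

### Gaussian Tools

We use the following standard fact (Bolthausen, 2014; Bayati and Montanari, 2011). It follows by induction on the number of products, since each new product is a linear function of a conditionally Gaussian matrix. We write $\Pi_U$ for the orthogonal projection onto $U$.

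**Lemma 1.** *Let $\mathcal F$ be generated by independent side information and by adaptive products with independent matrices of i.i.d. $\mathcal N(0,1/N)$ entries. For one such matrix $A$, let $U$ and $V$ be spanned by the vectors multiplied by $A$ and by $A^\top$, respectively. Then $A-\Pi_V^\perp A\Pi_U^\perp$ is $\mathcal F$-measurable. Given $\mathcal F$, the matrix $\Pi_V^\perp A\Pi_U^\perp$ has the law of $\Pi_V^\perp\tilde A\Pi_U^\perp$, where $\tilde A$ is an independent copy.*

Say that $Y\in\mathbb R^N$ *has noise $\sigma$* if its conditional law is that of

$$
Y=\mu+\sigma\xi,\qquad\xi=g-Pg,
$$

where $g$ is standard Gaussian and the vector $\mu$, the number $\sigma$ and the orthogonal projection $P$ are known. By Lemma 1, $\sqrt NAv$ has noise $\operatorname{dist}(v,U)$ for known $v$, with $P=\Pi_V$. The same holds for $A^\top$ with $U$ and $V$ exchanged.

In Lemmas 2–5 only $g$ is random. The rank of $P$ and the dimension of the subspace $U$ are at most $D$, where $D\ge1$. Constants depend only on $J$ or $K$. For a set $I$ of $n$ coordinates, Gaussian concentration gives

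$$
\mathbb P\big(|\xi_I|>2\sqrt n\big)\le e^{-n/2}. \tag{6}
$$

When $|\xi_I|\le2\sqrt n$, more than half of the $i\in I$ have $|\xi_i|\le3$.

**Lemma 2.** *Let $|I|=n$ and $D\le cn$. Let $\varphi_i$, $i\in I$, be monotone functions with $|\varphi_i(J)-\varphi_i(-J)|\ge\gamma$. Except with probability $2e^{-cn}$, the vector $(\varphi_i(\xi_i))_{i\in I}$ is at distance at least $c\gamma\sqrt n$ from the restriction of $U$ to $I$.*

*Proof.* Let $y_i$ be the midpoint of $\varphi_i(J)$ and $\varphi_i(-J)$, and let $p=\mathbb P(g_1\ge J+1)$. As $v$ ranges over $U$, the sets $\{i\in I:v_i\ge y_i\}$ form a class of VC dimension at most $D$. By the Sauer–Shelah lemma there are at most $(e/c)^{cn}$ of them.

Fix one of these sets. For each $i$, one of the half-lines $[J,\infty)$ and $(-\infty,-J]$ puts $\varphi_i$ at least $\gamma/2$ away from $y_i$, on the side opposite to $v_i$. Each $g_i$ lies at depth at least $1$ in its half-line with probability $p$. At least $pn/2$ of them do so, except with probability $e^{-pn/8}$. For small $c$, a union bound covers all the sets.

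Also $|Pg|^2\le pn/4$ except with probability $e^{-cn}$. Then at most $pn/4$ coordinates have $|\xi_i-g_i|>1$. So for every $v\in U$, at least $pn/4$ coordinates satisfy $|\varphi_i(\xi_i)-v_i|\ge\gamma/2$. ∎

**Lemma 3.** *Let $D\le cN$ and fix $I$. Except with probability $Ce^{-cN}$, the following holds. If $Y_i>0$ for at least $N/K$ indices $i\in I$, then the restriction of $Y_+$ to $I$ is at distance at least $c\sigma\sqrt N$ from that of $U$.*

*Proof.* Let $J=\sqrt{8K}$. If $|\xi|\le2\sqrt N$, at most $N/(2K)$ coordinates have $|\xi_i|>J$. The hypothesis then forces the deterministic set $\{i\in I:\mu_i\ge-J\sigma\}$ to have at least $N/(2K)$ elements. If it does, apply Lemma 2 on that set to $\varphi_i(\xi)=(\mu_i+\sigma\xi)_+$, with $J+1$ in place of $J$ and $\gamma=\sigma$. ∎

The next lemma is the source of the square root.

**Lemma 4.** *Let $s=\min(\sigma,1)\ge CD/N$, and let $\sqrt N|a_i|\ge1/K$ on a set $S$. Except with probability $Ce^{-csN}$, the following holds. If $\#\{i\in S:|Y_i|\le u\}$ satisfies the bounds (3) for all $u\ge\sigma$, then*

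$$
\operatorname{dist}\big(a*\mathbf 1[Y>0],\,U\big)\ge c\sqrt s .
$$

*Proof.* For integers $j\ge1$, let $I_j=\{i\in S:|\mu_i|<j\sigma\}$.

Suppose first that $|I_j|>8KjsN$ for some $j$. Then $s<1$, so $s=\sigma$. By (6), except with probability $e^{-sN}$, more than half of $I_j$ has $|Y_i|\le(j+3)\sigma\le4j\sigma$. This violates the upper bound in (3), so the implication holds vacuously.

Now suppose that $|I_j|\le8KjsN$ for all $j$. Define $F\ge0$ by

$$
F^2=\sum_{i\in S\setminus I_J}\big(|\xi_i|-|\mu_i|/\sigma+2\big)_+^2 .
$$

Each $i\in S\setminus I_J$ with $|Y_i|\le\sigma$ contributes at least $1$. Each $\xi_i$ is centered Gaussian with variance at most one. So for a large constant $J$,

$$
\mathbb EF^2\le sN\sum_{j\ge J}8K(j+1)\,\mathbb E(|g_1|-j+2)_+^2\le\frac{sN}{16K}.
$$

Since $F$ is a $1$-Lipschitz function of $g$, we have $F^2\le sN/(4K)$ except with probability $e^{-sN/(32K)}$. The lower bound in (3) at $u=\sigma$ then forces $|I_J|\ge3sN/(4K)$. If this deterministic inequality holds, apply Lemma 2 on $I_J$ to $\varphi_i(\xi)=a_i\mathbf 1[\mu_i+\sigma\xi>0]$, with $\gamma=1/(K\sqrt N)$. ∎

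**Lemma 5.** *Suppose $|\mu|\le K\sqrt N$, $1/K\le\sigma\le K$, $|I|\ge N/K$ and $CD\log N\le N$. There is a deterministic $S\subseteq I$ such that, with probability at least $1-N^{-3}$, for all $u\ge CD(\log N)/N$,*

$$
\#\{i\in S:0<Y_i\le u\}\ge c\min(u,1)N,\qquad\#\{i\in S:|Y_i|\le u\}\le CuN .
$$

*Proof.* For a large constant $C_1$, at least half of $I$ has $|\mu_i|\le C_1$ and $P_{ii}\le C_1D/N$. Split these coordinates into groups of size $n=\lfloor N/(2C_1D)\rfloor\le|I|/4$ and discard the remainder. Let $S$ be the union of the groups.

On one group, the principal submatrix of $P$ has trace at most $1/2$. So there $\xi$ has the law of $\xi'+g'/\sqrt2$, where $g'$ is standard Gaussian and $\xi'$ is an independent centered Gaussian with covariance at most the identity. As in (6), half of the coordinates have $|\xi'_i|\le3$, except with probability $e^{-n/2}$.

Given such a $\xi'$, the $Y_i$ in the group are independent and have densities at most $C$. Half of them have densities at least $c$ on $(0,1]$. Apply Chernoff bounds, with a union bound over the groups and over dyadic $u\le1$. Monotonicity covers the other values of $u$. ∎

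### Proof of Theorem 1

Expose the observer's products first. Then expose those of the run in the order of its forward and backward passes, taking the $m$ products of a layer together. For $l\ge2$, the matrix $W^l_t-A^l$ is a combination of outer products from earlier steps. It is therefore known at the start of step $t$, as are $W^1_t$ and $a_t$.

Fix $t$ and put $s=\min(\sigma_t,1)$. For $1\le l<L$, let $\tau_l$ be the distance of $z^l_t$ from the span of the vectors multiplied by $A^{l+1}$ before step $t$. For $2\le l\le L$, let $\rho_l$ be the distance of $\delta^l_t$ from the span of those multiplied by $(A^l)^\top$ before step $t$. These spans include the observer's vectors, so $\tau_1=\sigma_t$.

All spans have dimension at most $D=q+m(T+1)$. We may assume $D\le cN$, since otherwise (4) never holds. Each lemma below is applied conditionally on everything exposed before the product in question. The target subspace is known at that moment.

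*Forward pass.* For $2\le l\le L$, the vector $\sqrt Nh^l_t$ has noise $\tau_{l-1}$. Lemma 3 and (G2) give $\tau_l\ge c\tau_{l-1}$ for $2\le l<L$. Hence

$$
\tau_{L-1}\ge c\sigma_t. \tag{7}
$$

*Top gates.* By (4) and (7), $\tau_{L-1}\ge u_0$ and $\min(\tau_{L-1},1)\ge C'(D+\log N)/N$, where $C'$ is as large as we wish. The set $S_t$ is known before the top product. Lemma 4 and (G1) give $\rho_L\ge c\sqrt s$.

*Backward pass.* For $l\ge3$, the vector $\sqrt Nb^{l-1}_t$ has noise $\rho_l$, and the gates of layer $l-1$ are known. Apply Lemma 2 with linear functions on the active units, which number at least $N/K$. This gives $\rho_{l-1}\ge c\rho_l$. Hence

$$
\rho_l\ge c\sqrt s\qquad(2\le l\le L). \tag{8}
$$

*Weight update.* Condition just before the products with $(A^2)^\top$, and let $V$ be the span that defines $\rho_2$. For $p\in\mathbb R^m$, define the known vector

$$
v_p=\sum_kp_k\,\chi_{t,k}\,(x_{t,k}\cdot x_{t+1})\,\delta^2_{t,k}.
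$$

For $p\in\{0,1\}^m$, let $I_p$ be the set of first-layer units with gates $p$ on batch $t$. By (2), on $I_p$ the vector $h^1_{t+1}$ equals a known vector minus $\eta(A^2)^\top v_p$. The space $U_{t+1}$ is already known. Applying Lemma 3 to each of the $2^m$ patterns gives

$$
\sigma_{t+1}\ge c\,\eta\operatorname{dist}(v_p,V)\qquad\text{for every common }p .
$$

By (G3), the basis vector $e_1$ is a linear combination of $m$ common patterns. There are finitely many bases in $\{0,1\}^m$, so the coefficients are bounded in terms of $m$. The map $p\mapsto v_p$ is linear, and (G4) gives $\operatorname{dist}(v_{e_1},V)\ge\rho_2/K$. Some common $p$ therefore has $\operatorname{dist}(v_p,V)\ge c\rho_2$. With (8), this yields $\sigma_{t+1}\ge c\eta\sqrt s$.

For $C$ large in (4), the exceptional events of one step have total probability at most $N^{-10}$. There are at most $N$ steps. ∎

### Proof of Theorem 2

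Write $y_{t,k}=z^{L-1}_{t,k}$, $y_t=y_{t,1}$ and $v_t=(y_{t+1}-y_t)/\eta$. Let $G(\theta)$ be the batch gradient. Put

$$
R=\eta T+N^{-1/2},\qquad\beta=R^{1/6}.
$$

By (GD) and $T\le N$, the quantity $\beta\sqrt{\log(2T)}$ is as small as we wish when $c_0$ is small and $N$ is large. The constants below do not depend on $c_0$.

*Step 1: Initialization.* Given the previous layer, the vectors $(\sqrt Nh^l_{0,k,i})_k$ are i.i.d. in $i$ and centered Gaussian. Their covariance is the Gram matrix of the previous features. By the law of large numbers it converges to a matrix with equal positive diagonal entries.

Its off-diagonal correlations are below one, by induction on the layer. Indeed, if $X,X'$ are centered jointly Gaussian variables with equal variances and correlation below one, then $\mathbb P(X\le0<X')>0$. Standard concentration now gives the following with high probability.

- $\|\theta_0\|\le3$, every output is $o(1)$, and $|z^l_{0,k}|\ge c$.
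- For each layer and example, at least $N/3$ units are active, and at most $CR^{2/3}N$ units have $\sqrt N|h^l_{0,k,i}|\le R^{2/3}$.
- Each open chamber cut out by the hyperplanes $(x^{(k)})^\perp$ contains at least $cN$ rows of $W^1_0$.
- The vector $e=-N^{-1/2}\mathbf 1[h^{L-1}_{0,1}\le0]$ has $e\cdot y_0=0$ and $e\cdot y_{0,k}\le-c$ for $k\ne1$.

We also need a moment bound. Consider vectors built from Gaussian vectors with i.i.d. coordinates by a fixed finite sequence of polynomially bounded coordinatewise maps and products with the $A^l$ or their transposes. Theorem 2.10 of Yang (2020) states that every empirical moment of such a vector converges almost surely to a finite limit.

Each $\sqrt Nb^l_{0,k}$ is such a vector. Let $\dot h^l$ be the derivative of the marked pre-activation at $\theta_0$ in the direction $G(\theta_0)$. Then

$$
\dot h^l=\sum_k\chi_{0,k}\,(z^{l-1}_{0,k}\cdot z^{l-1}_0)\,\delta^l_{0,k}+A^l\big(\mathbf 1[h^{l-1}_0>0]*\dot h^{l-1}\big),
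$$

where the last term is absent for $l=1$. So $\sqrt N\dot h^l$ is a combination of finitely many such vectors with bounded coefficients. Fourth moments and Hölder's inequality give, for every set $E$ of coordinates,

$$
|(b^l_{0,k})_E|+|(\dot h^l)_E|\le C(|E|/N)^{1/4}. \tag{9}
$$

*Step 2: The features move almost linearly.* The gradient is bounded on bounded sets, so $\|\theta_t-\theta_0\|\le CR$ for $t\le T$. In this ball, each pre-activation vector moves by at most $CR$. A switched gate either has $\sqrt N|h^l_{0,k,i}|\le R^{2/3}$ or has a pre-activation that moved by more than $R^{2/3}/\sqrt N$. So at most $CR^{2/3}N$ gates differ from their initial values.

This gives (G2) for all $t\le T$. It also shows that every chamber pattern with $p_1=1$ is common. For $k\ne1$, choose $w\perp x^{(k)}$ that is orthogonal to no other input and has $w\cdot x^{(1)}>0$. The two chambers adjacent to $w$ have patterns that differ by $e_k$. The span of the common patterns thus contains each $e_k$ with $k\ne1$, and hence also $e_1$. This is (G3). The outputs are $O(R)+o(1)$ and $\ell_1'(0)\ne0$, which gives (G4).

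By (9), switching $CR^{2/3}N$ gates changes a gated copy of $b^l_{0,k}$ or $\dot h^l$ by at most $C\beta$. Induction down the layers gives $\|G(\theta)-G(\theta_0)\|\le C\beta$ in the ball. Induction up the layers then shows that the derivative of the marked $z^{L-1}$ at any point of the ball, in the direction $G(\theta_t)$, is within $C\beta$ of its derivative at $\theta_0$ in the direction $G(\theta_0)$.

Along a segment the features are continuous and piecewise polynomial, so the chain rule holds almost everywhere. Integrating over each step gives

$$
|v_0|\le C,\qquad|v_t-v_0|\le C\beta,\qquad|y_{t,k}-y_{0,k}|\le C\beta\qquad(t<T). \tag{10}
$$

*Step 3: The velocity is a new direction.* Let $Z=\operatorname{span}_k\,y_{0,k}$. By Chernoff bounds, step $0$ satisfies (G1) with $S_0=\{i:\sqrt N|a_{0,i}|\ge1\}$. Apply Theorem 1 to this step with no observer. Since $\sigma_0=|z^1_0|\ge c$, we get $\sigma_1\ge c\eta$. The forward estimate (7) needs only (G2), and at step $1$ it gives $\operatorname{dist}(y_1,Z)\ge c\eta$. Hence

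$$
\operatorname{dist}(v_0,Z)\ge c. \tag{11}
$$

*Step 4: A cone estimate.* Fix $t<T$. Let $\gamma_N$ be standard Gaussian measure and

$$
\mathcal C_t=\{w\in\mathbb R^N:w\cdot y_{s,k}\le0\text{ for all }s<t\text{ and all }k\}.
$$

We claim that for all $u>0$,

$$
c\min(u,1)\le\gamma_N\big(\mathcal C_t\cap\{|w\cdot y_t|\le u\}\big)\le Cu. \tag{12}
$$

The upper bound holds because $|y_t|\ge c$.

For the lower bound, let $\omega$ be standard Gaussian on $y_t^\perp$. By (10), the expected maximum of $|\omega\cdot y_{s,k}|$ and $|\omega\cdot v_s|$ over $s<t$ and $k$ is at most $C+C\beta\sqrt{\log(2T)}$. So there is a constant $M\ge1$ such that the symmetric set $B\subseteq y_t^\perp$ on which this maximum is at most $M$ has probability at least $1/2$.

By Step 1 and (11), a combination $w_*$ of $e$ and $\Pi_Z^\perp v_0$ with bounded coefficients satisfies

$$
w_*\cdot y_0=0,\qquad w_*\cdot y_{0,k}\le-4M\quad(k\ne1),\qquad w_*\cdot v_0\ge4M .
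$$

Its projection $w'$ onto $y_t^\perp$ differs from it by at most $C\beta$. For small $\beta$, (10) gives $w'\cdot y_{s,k}\le-3M$ for $k\ne1$, and $w'\cdot v_s\ge3M$. Consider the vectors

$$
w=w'+\omega+\tau\,y_t/|y_t|,\qquad\omega\in B,\quad-c\min(u,1)\le\tau\le0 .
$$

They satisfy $w\cdot y_{s,k}<0$ for $k\ne1$, $w\cdot v_s>0$, and $-u\le w\cdot y_t\le0$. Thus $w\cdot y_s$ increases with $s$ and is negative for $s<t$. So $w$ lies in the set in (12). Since $B$ is symmetric, the Gaussian measure of $w'+B$ in $y_t^\perp$ is at least $\frac12e^{-|w'|^2/2}$. This proves (12).

*Step 5: Dormant units.* Call a top-layer unit *dormant* if it was inactive on every example at every step $s<t$. Its incoming and outgoing weights have not changed, and it has not affected any other weight. Let $S_t$ be the set of dormant units with $\sqrt N|a_{0,i}|\ge1$.

We first show that $|S_t|\ge cN$. The features are nonnegative, so the initial pre-activations of a unit are nonnegatively correlated. By Slepian's inequality and a Chernoff bound, at least $cN$ units have $\sqrt N|a_{0,i}|\ge1$ and $\sqrt Nh^L_{0,k,i}\le-1$ for all $k$. If such a unit is not dormant, then considering its first activation shows that

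$$
\sum_k\sum_{s<T}\big|\big(A^L(y_{s+1,k}-y_{s,k})\big)_i\big|\ge N^{-1/2}.
$$

The vector of these sums has norm at most $CR$. So at most $CR^2N$ of these units fail to be dormant, and $|S_t|\ge cN$.

Now fix a set $S$ and consider the run with the units of $S$ deleted. By induction on time, the dormant set equals $S$ exactly when both of the following hold:

- the rows of $A^L$ indexed by $S$ lie in the cone $\mathcal C_t$ of the deleted run;
- the deleted run has no dormant unit.

In that case the two runs have the same features $y_{s,k}$ for $s\le t$. The deleted run does not depend on the rows indexed by $S$.

Condition on the dormant set and on all initial weights except the dormant rows of $A^L$. These rows, multiplied by $\sqrt N$, are then independent with law $\gamma_N(\cdot\mid\mathcal C_t)$. The conditioning determines whether (12) and $|S_t|\ge cN$ hold. When they do, $\gamma_N(\mathcal C_t)\ge c$, and the count in (3) is binomial with mean between $c\min(u,1)N$ and $CuN$. Chernoff bounds, with a union bound over $t<T$ and dyadic $u\in[C(\log N)/N,1]$, give (G1). ∎

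### Proof of Theorem 3

With high probability $\|\theta_0\|\le3$ and $\sum_i|a_{0,i}|\ge\frac34\sqrt N$. Since $|\chi_t|\le1$, the step-size bound gives $\|\theta_t-\theta_0\|\le1/2$ for $t\le T$. The outputs are then bounded, which gives (G4). Also $\sum_i|a_{t,i}|\ge\sqrt N/4$ and $|a_t|\le4$. So at least $cN$ units have $\sqrt N|a_{t,i}|\ge1/8$.

Start with only $a_0$ known, and expose $W^1_0$ through its products with the inputs, like the other matrices. Then $\sqrt Nh^1_t$ has noise at least $\kappa$.

Suppose that $\sqrt Nh^l_t$ has noise at least $c$. The noise is at most $|z^{l-1}_t|\le C$. Its conditional mean has norm at most $C\sqrt N$, since otherwise (6) would contradict $|h^l_t|\le C$, except with probability $e^{-N/2}$. Lemma 5, with $D=2(T+1)$, shows that $cN$ units are active. For $l<L$, Lemma 3 then shows that $z^l_t$ is at distance at least $c$ from the span of the earlier features of layer $l$. So $\sqrt Nh^{l+1}_t$ again has noise bounded below by a constant. Induction over the $L$ layers gives (G2).

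At the top layer, apply Lemma 5 with $I=\{i:\sqrt N|a_{t,i}|\ge1/8\}$. This defines $S_t$ and gives (G1). At the first layer of step $t+1$, apply it with $I$ equal to the set of units active at step $t$. This gives (G3). A union bound over $t$ completes the proof. ∎

The same argument applies if a second run, started at $\theta_0+\varepsilon\Gamma$ on the same data, is exposed through step $t-1$ before step $t$ of the first run. Thus, with high probability,

$$
\operatorname{dist}\big(z^l_t,\ \operatorname{span}\{z^l_s,z'^l_s:s<t\}\big)\ge c\qquad(0\le l<L,\ t\le T). \tag{13}
$$

### Proof of Theorem 4

Let $\mathcal E$ be the event that all steps $t<T$ are glassy, as in Theorem 2 or 3. It depends only on $\theta_0$ and has high probability.

Consider an observer with $q\le CT$. We have $\varepsilon\le r_t\le1$. So by (5), any fixed multiple of $r_t$ exceeds the threshold (4) for large $N$. Let $c\le1$ be the constant of Theorem 1, and let $0<c_1\le c^2$ be a constant. Then $c\eta\sqrt{c_1r_t}\ge c_1r_{t+1}$. By induction, except with probability $N^{-9}$,

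$$
\mathcal E\ \text{ and }\ \sigma_0\ge c_1\varepsilon\quad\Longrightarrow\quad\sigma_t\ge c_1r_t\ \text{ for all }t\le T. \tag{14}
$$

Let $O$ be the information available to the forecast. Draw $\theta'_0$ from the conditional law of $\theta_0$ given $O$, conditionally independently of $\theta_0$. The two initializations differ only in the first layer, where they are jointly Gaussian with correlation $\varrho=1/(1+\varepsilon^2)$. Take the run from $\theta_0'$, through the forward pass of step $T$, as the observer.

Given $\theta'_0$, the space $U_0$ is known, and $\sqrt Nh^1_0$ has noise $\sqrt{1-\varrho^2}\ge\varepsilon/2$. Lemma 3 and (G2) give $\sigma_0\ge c_1\varepsilon$ on $\mathcal E$ for small $c_1$, except with probability $Ce^{-cN}$. Since $z'^1_t\in U_t$, (14) yields

$$
\mathbb P\big(\mathcal E,\ |z^1_t-z'^1_t|<c_1r_t\big)\le2N^{-9}.
$$

Let $p_t(O)$ be the conditional probability that $\mathcal E$ holds and $|z^1_t-\hat z_t|<c_1r_t/2$. If this happens for both runs, they are within $c_1r_t$ of each other. Conditional independence gives $\mathbb E\,p_t^2\le2N^{-9}$. Hence

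$$
\sum_{t\le T}\mathbb E\,p_t\le(T+1)\sqrt2\,N^{-9/2}\to0 .
$$

For a forecast of the weights, take $\hat z_t=(\hat W^1_tx_t)_+$. ∎

### Proof of Theorem 5

Take the second run as the observer. By (14), the bound on the features follows once $\sigma_0\ge c\varepsilon$.

(a) The space $U_0$ is a function of $\theta'_0$. If $\theta_0'$ had the law of $\theta_0$, symmetry under permutations of the first-layer units would give $\mathbb E|\Pi_{U_0}e_i|^2\le m(T+1)/N\to0$. The two laws are within $|\zeta|\sqrt N\to0$ in total variation. So $\operatorname{dist}(e_i,U_0)\ge1/2$ with high probability.

With high probability, unit $i$ also has the same initial gate in both runs. If it is active, then $z^1_0-z'^1_0=\pm\varepsilon e_i$. Since $z'^1_0\in U_0$, we get $\sigma_0\ge\varepsilon/2$.

(b) Condition on the other layers and on the restriction of $W^1_0$ to the span of the second run's inputs. Then $U_0$ is known and $\sqrt Nh^1_0$ has noise $\varepsilon$. Lemma 3 and (G2) give $\sigma_0\ge c\varepsilon$.

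For the gates, apply Lemma 4 once more at the top layer in the proof of Theorem 1. Replace $a$ by the constant vector with entries $N^{-1/2}$, and let $U$ be spanned by the second run's gate vector at step $t$. The two gate vectors are then at squared distance at least $cr_tN$. ∎

### Proof of Theorem 6

Write $X\lesssim X'$ if $X\le(\log N)^CX'$ with high probability. Since $T$ is fixed and $|\chi_t|\le1$, both runs have bounded norm. Also $\Delta_0\le3\varepsilon$ with high probability.

*ReLU with $L\ge2$.* The lower bound is Theorem 4. For the upper bound, call a vector $v$ *flat* if $\sqrt N\max_i|v_i|\lesssim1$. We first show that the vectors $h,z,b,\delta$ of the unperturbed run are flat at all steps $t<T$.

Expose this run with no observer. By (13) and (8), each vector that is multiplied by a hidden matrix or its transpose is at distance at least $c$ from the span of its predecessors. There are boundedly many such vectors, all of bounded norm. So a bounded vector in one of these spans is a combination of them with bounded coefficients.

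Assume that all earlier vectors and products are flat. In the notation of Lemma 1, the next product is

$$
Av=A\Pi_Uv+\Pi_VA\Pi_U^\perp v+\Pi_V^\perp A\Pi_U^\perp v .
$$

The first term is a bounded combination of earlier products. The second is a bounded vector in $V$. The third is conditionally centered Gaussian, with coordinate variances at most $C/N$. So all three are flat, and the same holds for transposes. The remaining operations are gating and bounded linear combination, and $a_0$ and $W^1_0x_t$ are flat. This completes the induction.

Next we count the gates that differ in layer $l$ at step $t$. Condition on $\Gamma$, on $a_0$, on the earlier steps of both runs, and on their lower layers at step $t$. As in Theorem 3, expose $W_0^1$ only through products. Then $Y=\sqrt Nh^l_t$ and $Y'=\sqrt Nh'^l_t$ are jointly Gaussian. By (13), $Y$ has noise at least $c$. Only $O(1)$ indices have $P_{ii}>1/2$, and every other $Y_i$ has bounded density.

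Let $\nu_i^2$ be the conditional second moment of $Y_i-Y_i'$. A gate can differ only if $|Y_i|\le|Y_i-Y'_i|$. Outside the exceptional indices, this has conditional probability at most $C\nu_i\log N+N^{-2}$. Moreover,

$$
|h^l_t-h'^l_t|\le\big(\|A^l\|+\|W^l_t-A^l\|\big)\,|z^{l-1}_t-z'^{l-1}_t|+\Delta_t\,|z'^{l-1}_t| .
$$

Every term on the right is known except $\|A^l\|$, whose conditional second moment is $\lesssim1$ by Markov's inequality. Thus $\sum_i\nu_i^2\lesssim N\Delta_t^2$, and so $\sum_i\nu_i\lesssim N\Delta_t$. By Markov's inequality, the number of differing gates is $\lesssim N\Delta_t+1$.

Since $b^l_t$ is flat,

$$
|\delta^l_t-\delta'^l_t|\lesssim|b^l_t-b'^l_t|+\sqrt{\Delta_t+1/N}.
$$

Induction down the layers and (2) give $\Delta_{t+1}\lesssim\sqrt{\Delta_t+1/N}$. As $\varepsilon\ge1/N$, we conclude that $\Delta_t\lesssim\varepsilon^{2^{-t}}$.

*ReLU with $L=1$.* Let $\vartheta_{t,i}\in\mathbb R^{d+1}$ collect the weights of unit $i$. A step multiplies $|\vartheta_{t,i}|$ by at most $1+\eta$. So $\max_i|\vartheta_{t,i}|\lesssim N^{-1/2}$ in both runs. Put

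$$
E_t=N^{-1/2}\sum_i|\vartheta_{t,i}-\vartheta'_{t,i}| .
$$

Then $E_0\lesssim\varepsilon$ and $|\chi_t-\chi'_t|\lesssim E_t$.

Condition on $\Gamma$, $a_0$ and the products of $W^1_0$ with earlier inputs. The differences $\vartheta_{t,i}-\vartheta'_{t,i}$ are known, and each $h^1_{t,i}$ has density at most $C\sqrt N$. So the number of differing gates is $\lesssim NE_t$. Each one adds $\lesssim1/N$ to $E_{t+1}$. Hence $E_{t+1}\lesssim E_t$, and

$$
\Delta_t^2\le\sum_i|\vartheta_{t,i}-\vartheta'_{t,i}|^2\lesssim E_t\lesssim\varepsilon .
$$

*Smooth activations.* The Master Theorem of Yang and Hu (2021) gives the moment convergence quoted in the proof of Theorem 2 for computations that also use coordinate averages as scalars, provided all maps are pseudo-Lipschitz. The unperturbed run is such a computation. All empirical moments of $\sqrt Nb^l_t$ are therefore bounded, so $\sqrt N\max_i|b^l_{t,i}|\le N^{o(1)}$. Since $\phi'$ is Lipschitz,

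$$
\big|\big(\phi'(\sqrt Nh^l_t)-\phi'(\sqrt Nh'^l_t)\big)*b^l_t\big|\le N^{o(1)}|h^l_t-h'^l_t|\le N^{o(1)}\Delta_t .
$$

Induction down the layers gives $\Delta_{t+1}\le N^{o(1)}\Delta_t$. ∎
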